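\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\setlist{itemsep=2pt}
\usepackage[colorlinks=true, citecolor=red, linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\divg}{div}

\begin{document}

\title{A Sharp Square-Root Barrier for the\\ Gradient-free Riemannian Langevin Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
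We determine how fast the Metropolis-adjusted Gradient-free Riemannian Langevin Sampler (GRiLS) of Baptista and Zahm can be when its stepsize and its Gaussian reference are held fixed. Let $C$ be the Poincar\'e constant of the diffusion that GRiLS discretizes. For every positive target density on $\R^d$ with finite covariance and every stepsize, we prove that the spectral gap is at most $9\sqrt{(4+\ln(d+\ln C))/C}$. In each fixed dimension we construct smooth targets whose gap has order $\sqrt{\ln\ln C/C}$, so that the square root and the iterated logarithm are both optimal. On these targets GRiLS is quadratically faster than the independence sampler. Up to explicit factors, no larger speed-up is possible if the Hessian of the potential is bounded above and the density ratio attains its maximum. We also show that on products of a positive, continuous, non-Gaussian density with finite variance, the gap decays exponentially with the dimension, whatever the stepsize.
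\end{abstract}

\section{Introduction}

A common way to design a Markov Chain Monte Carlo (MCMC) algorithm for a density $\mu$ on $\R^d$ is to choose a diffusion that converges quickly to $\mu$, discretize it, and add a Metropolis correction. For multimodal targets, the diffusion can be greatly accelerated by a position-dependent diffusion matrix $W$, that is, by a Riemannian metric \cite{CTZ,LPRRS}. In particular, one can let time run faster where $\mu$ is small \cite{RS,BV}, and for a suitable time change the gradient of $\mu$ disappears from the dynamic \cite{ERY}. The convergence of the diffusion is governed by a Poincar\'e constant. The cost of the algorithm, however, is a number of iterations, and it is governed by the spectral gap of the Markov chain.

The Gradient-free Riemannian Langevin Sampler (GRiLS) of Baptista and Zahm \cite{BZ} follows this approach. Let $\nu=\mathcal N(m,\Sigma)$ have the mean and covariance of $\mu$, and let $W_\mu=\frac{\nu}{\mu}\Sigma$. The corresponding diffusion is a time-changed Ornstein--Uhlenbeck process. Its Poincar\'e constant $C_\mu=C(\mu,W_\mu)$ is the smallest constant such that
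\begin{equation}\label{eq:PI}
 \Var_\mu(f)\le C_\mu\int \nabla f^\top\Sigma\,\nabla f\dd\nu
\end{equation}
for all smooth $f\in L^2_\mu$. By \cite[Proposition 1]{BZ},
\begin{equation}\label{eq:BZ}
 1\le C_\mu\le\Omega,\qquad\text{where }\Omega=\operatorname{ess\,sup}\frac{\mu}{\nu}.
\end{equation}
Given a stepsize $\Delta t>0$ and the current state $x$, GRiLS proposes
\begin{equation}\label{eq:proposal}
 y=m+\theta(x)(x-m)+\sqrt{1-\theta(x)^2}\,\xi,
 \qquad\text{where }
 \begin{cases}
 \xi\sim\mathcal N(0,\Sigma),\\
 \theta(x)=\exp\big(-\Delta t\,\tfrac{\nu(x)}{\mu(x)}\big),
 \end{cases}
\end{equation}
and applies the Metropolis--Hastings rule. We write $P_{\Delta t}$ for the resulting transition kernel. Replacing $\theta(x)$ by a constant gives the preconditioned Crank--Nicolson (pCN) algorithm \cite{CRSW}.

The proposal \eqref{eq:proposal} is stable for every stepsize, so a large Poincar\'e constant does not obviously make the algorithm slow. The formal expansion $\Gap(P_{\Delta t})\approx\Delta t/C_\mu$, whose derivation is left open in \cite[Section 4]{BZ}, suggests compensating with a large $\Delta t$. As $\Delta t\to\infty$, however, GRiLS becomes the independence sampler (IS) with proposal $\nu$, whose gap is $1/\Omega$ \cite{Liu,Gas}. In the one-dimensional experiments of \cite{BZ}, no stepsize did better than this limit. This raises the question of how large the gap can be in between.

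In this work we answer that question. Throughout, $\mu$ is positive on $\R^d$ and has finite second moments. Without any further assumption, we prove in Theorem~\ref{thm:upper} that
\begin{equation}\label{eq:main}
 \sup_{\Delta t>0}\Gap(P_{\Delta t})\le 9\sqrt{\frac{4+\ln(d+\ln C_\mu)}{C_\mu}} .
\end{equation}
In Theorem~\ref{thm:example} we construct, in every fixed dimension $d\ge1$, smooth targets with $C_\mu\to\infty$ that attain \eqref{eq:main} up to a factor depending only on $d$. The smallest possible relaxation time $1/\Gap$ of GRiLS therefore has the exact order $\sqrt{C_\mu/\ln\ln C_\mu}$. On these targets the relaxation time is $o(\sqrt\Omega)$, against $\Omega$ for IS. This quadratic speed-up is also optimal, up to explicit factors, for targets whose potential has a Hessian bounded above and whose ratio $\mu/\nu$ attains its maximum (Proposition~\ref{prop:IS}).

We also address two other questions raised in \cite{BZ}. The first is whether GRiLS admits an optimal scaling analysis as in \cite{RR}. On products of a continuous non-Gaussian density, the gap is exponentially small in $d$ for every stepsize. Under a growth condition on the score, the stationary chain does not move on any polynomial time scale (Proposition~\ref{prop:product}). The second concerns the formal expansion of the gap. It holds as an upper bound, with a factor $4$, for every target and stepsize (Proposition~\ref{prop:small}). It fails in general as a lower bound: the gap can vanish for all $\Delta t$ although $\Omega<\infty$ (Proposition~\ref{prop:zero}).

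To our knowledge, these are the first non-asymptotic bounds on the spectral gap of GRiLS. Balancing an obstruction for small steps against one for large steps is a familiar strategy for algorithms with a constant stepsize \cite{HSV,ALPW}. Andrieu and Power \cite{AP} recently compared, in both directions, the gap of random walk Metropolis with the Poincar\'e constant of the standard Langevin dynamic. Kim and Rao \cite{KR} obtain spectral gaps for proposals that are reversible with respect to a reference measure. Neither setting covers \eqref{eq:proposal}, whose variance depends on the position and which is in general not $\nu$-reversible. For random walk proposals with a position-dependent covariance, Livingstone \cite{Liv} gives qualitative conditions for and against geometric ergodicity. Our upper bounds require no regularity of $\theta$. They rest on a dimension-free maximal inequality for small steps, and on the construction of two almost invariant sets for large steps.

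The paper is organized as follows. Section~\ref{sec:gap} proves \eqref{eq:main}. Section~\ref{sec:IS} compares GRiLS with IS and presents the extremal targets, which are analyzed in Appendix~\ref{app}. Section~\ref{sec:high} deals with higher-dimensional targets, and Section~\ref{sec:conclusion} concludes.

\section{Spectral Gap and Poincar\'e Constant}\label{sec:gap}

\subsection{Transition Kernel}

The algorithm and the constants $C_\mu$ and $\Omega$ are invariant under affine changes of variables. From now on we assume that $m=0$ and $\Sigma=I_d$, so that $\nu$ is the standard Gaussian density. We take $\mu$ normalized, since a normalizing constant only rescales $\Delta t$. We set
\[
 r(x)=\frac{\mu(x)}{\nu(x)},\qquad s(x)=\frac{\Delta t}{r(x)},\qquad \theta(x)=e^{-s(x)} .
\]
For $\theta\in[0,1)$, let $q_\theta(\cdot|x)$ be the density of $\mathcal N(\theta x,(1-\theta^2)I_d)$. The proposal density is $q(y|x)=q_{\theta(x)}(y|x)$, and the acceptance probability\footnote{This is the definition given in \cite[Section 3.1]{BZ}. In the expanded formula displayed there, the two proposal densities appear to have been interchanged by a misprint.} is $\min\{1,\frac{\mu(y)q(x|y)}{\mu(x)q(y|x)}\}$. For a constant $\theta$ we have $\nu(x)q_\theta(y|x)=\nu(y)q_\theta(x|y)$. The density of an accepted move from $x$ to $y$ is therefore
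\begin{equation}\label{eq:p}
 p(y|x)=\min\Big\{q_{\theta(x)}(y|x),\ \frac{r(y)}{r(x)}\,q_{\theta(y)}(y|x)\Big\},
\end{equation}
and $\mu(x)p(y|x)$ is symmetric in $(x,y)$. We use the variational definition of the spectral gap,
\[
 \Gap(P_{\Delta t})=\inf_{f\in L^2_\mu}\frac{\Dir(f,f)}{\Var_\mu(f)},
 \qquad
 \Dir(f,f)=\frac12\iint\big(f(x)-f(y)\big)^2\mu(x)p(y|x)\dd x\dd y ,
\]
where the infimum is over non-constant functions. The gap is at most $2$. Testing with an indicator function gives the classical bound
\begin{equation}\label{eq:cond}
 \Gap(P_{\Delta t})\le\frac{2}{\mu(S)}\int_S P_{\Delta t}(x,S^c)\dd\mu(x)
 \qquad\text{whenever } 0<\mu(S)\le\tfrac12 .
\end{equation}
Finally, $Z$ denotes a standard Gaussian vector in $\R^d$. We will use the concentration inequality $\Prob(\|Z\|>\sqrt d+v)\le e^{-v^2/2}$, valid for all $v\ge0$.

\subsection{Small Stepsizes}

The first bound says that one iteration never achieves much more than the diffusion does in time $\Delta t$. It holds even when the local step $s(x)$ is unbounded or discontinuous.

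\begin{proposition}\label{prop:small}
For every $\Delta t>0$ and every smooth $f\in L^2_\mu$, we have $\Dir(f,f)\le4\Delta t\int\|\nabla f\|^2\dd\nu$. Consequently,
\[
 \Gap(P_{\Delta t})\le\frac{4\Delta t}{C_\mu}.
\]
\end{proposition}

The proof combines the Gaussian rotation argument of Maurey and Pisier \cite{Pisier} with a one-dimensional maximal inequality, in the spirit of the method of rotations \cite{CZ}. We use Wiener's dominated ergodic theorem \cite{Wiener,Krengel}: if $(U_a)_{a\in\R}$ is a measurable flow preserving a probability measure and $\Gamma\ge0$ is square integrable, then $\Gamma^*=\sup_{b>0}\frac1b\int_0^b\Gamma\circ U_a\dd a$ satisfies $\|\Gamma^*\|_{L^2}\le2\|\Gamma\|_{L^2}$.

\begin{proof}
We may assume that $\int\|\nabla f\|^2\dd\nu<\infty$. The rotations
\[
 U_a(x,z)=(x_a,z_a)=(x\cos a+z\sin a,\,-x\sin a+z\cos a)
\]
preserve $\nu\otimes\nu$. Let $\Gamma(x,z)=|z^\top\nabla f(x)|$, so that $\|\Gamma\|_{L^2(\nu\otimes\nu)}^2=\int\|\nabla f\|^2\dd\nu$. Since $\frac{\mathrm d}{\mathrm da}f(x_a)=z_a^\top\nabla f(x_a)$, we have
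\[
 |f(x_a)-f(x)|\le a\,\Gamma^*(x,z)\qquad\text{for all }a>0 .
\]
When $z\sim\nu$, the point $x_{a(x)}$ with $a(x)=\arccos\theta(x)$ has the law of the proposal from $x$. The inequality $\cos a\le e^{-a^2/2}$ on $[0,\pi/2]$ gives $a(x)^2\le2s(x)$, that is, $r(x)a(x)^2\le2\Delta t$. Bounding $p$ by the proposal density, we obtain
\[
 \Dir(f,f)\le\frac12\iint r(x)\,a(x)^2\,\Gamma^*(x,z)^2\dd\nu(x)\dd\nu(z)
 \le\Delta t\,\|\Gamma^*\|^2_{L^2}\le4\Delta t\int\|\nabla f\|^2\dd\nu .
\]
If the gap is positive, then \eqref{eq:PI} holds with the constant $4\Delta t/\Gap(P_{\Delta t})$. This proves the second claim.
\end{proof}

\subsection{Large Stepsizes}

When $\theta$ is small, the proposal is close to $\nu$, provided that $x$ is not too far from the origin. We need the following quantitative form of this fact.

\begin{lemma}\label{lem:gauss}
Let $0\le\theta\le\frac1{13d}$ and $\ell\ge1$. Then $q_\theta(y|x)\le1.01\,\nu(y-\theta x)$ for all $x,y$. If moreover $\theta\|x\|\le\frac1{2\ell}$ and $\|y-\theta x\|\le2\ell$, then $q_\theta(y|x)\le3.2\,\nu(y)$.
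\end{lemma}

\begin{proof}
The first claim follows from $(1-\theta^2)^{-d/2}\le e^{d\theta^2}\le1.01$. For the second, we have
$\|y\|^2-\|y-\theta x\|^2=2\theta x^\top(y-\theta x)+\theta^2\|x\|^2\le\frac94$, and $1.01\,e^{9/8}\le3.2$.
\end{proof}

\begin{proposition}\label{prop:large}
Let $4\le T<\Omega$. If $\Delta t\ge T\big(4+\ln(d+2\ln T)\big)$, then
\[
 \Gap(P_{\Delta t})\le\frac{18}{T}.
\]
\end{proposition}

The independence sampler leaves the set $\{r>T\}$ with probability at most $1/T$ per step. This need not hold for GRiLS, because from a very distant point $x$ the proposal is far from $\nu$ even if $\theta(x)$ is small. Such a move is likely to be accepted only if $\theta$ changes by about $1/\|x\|$ or less, and it contracts $\|x\|$ by a fixed factor. The successive changes of $\theta$ are thus summable, and we enlarge $\{r>T\}$ to absorb them.

\begin{proof}
Let $\ell=\sqrt d+\sqrt{2\ln T}$, so that $\Prob(\|Z\|>\ell)\le1/T$, and let $\theta_0=e^{-\Delta t/T}$. Since $\ell^2\le2(d+2\ln T)$ and $e^4>26$, we have $\theta_0\le\frac1{13\ell^2}\le\frac1{13d}$. Note that $\{\theta\ge\theta_0\}=\{r\ge T\}$ and $\{\theta\ge\theta_0^2\}=\{r\ge T/2\}$. Consider the disjoint sets
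\begin{align*}
 A&=\big\{x:\ \theta(x)\ge\theta_0^2\ \text{ and }\ (\theta_0-\theta(x))\|x\|\le3\ell\big\},\\
 B&=\big\{x:\ \theta(x)<\theta_0^2\ \text{ and }\ \|x\|\le2\ell\big\}.
\end{align*}
The set $A$ contains $\{r\ge T\}$, and $T<\Omega$, so $\mu(A)>0$. Markov's inequality gives $\nu(r\ge T/2)\le2/T$. Hence $\nu(B)\ge1-3/T>0$, and $\mu(B)>0$ because $\mu$ is positive. One of the two sets has $\mu$-measure at most $1/2$. By \eqref{eq:cond}, it suffices to show that, from any of its points, each set is left with probability at most $9/T$.

\emph{Leaving $B$.} Let $x\in B$. Then $\theta(x)\|x\|\le2\ell\theta_0\le\frac1{2\ell}$. The proposals with $\|y-\theta(x)x\|>\ell$ have probability at most $1/T$. The others satisfy $\|y\|\le2\ell$ and, by Lemma~\ref{lem:gauss}, $q(y|x)\le3.2\,\nu(y)$. Thus
\[
 P_{\Delta t}(x,B^c)\le\frac1T+3.2\,\nu(r\ge T/2)\le\frac9T .
\]

\emph{Leaving $A$.} Let $x\in A$ and $y\notin A$, and write $\theta=\theta(x)$ and $\theta'=\theta(y)$. We have $\theta'<\theta_0$ and $r(y)<T\le2r(x)$. We bound the integral of $p(y|x)$ over three sets of such points $y$.
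\begin{enumerate}[label=(\roman*)]
\item The points with $\|y-\theta x\|>\ell$ contribute at most $1/T$, by the first term in \eqref{eq:p}.
\item If $\|y-\theta x\|\le\ell$ and $\|y-\theta'x\|>2\ell$, then the second term in \eqref{eq:p} and Lemma~\ref{lem:gauss} give
\[
 p(y|x)\le2.02\,\nu(y-\theta'x)\le2.02\,e^{-3\ell^2/2}\,\nu(y-\theta x).
\]
These points contribute at most $2.02\,T^{-3}\le1/T$.
\item If $\|y-\theta'x\|\le2\ell$ and $\theta'\|x\|\le\frac1{2\ell}$, then in the same way $p(y|x)\le3.2\,\mu(y)/r(x)$. These points contribute at most $6.4/T$.
\end{enumerate}
It remains to show that there is no other point $y\notin A$. Such a point would satisfy
\[
 \|y-\theta x\|\le\ell,\qquad\|y-\theta'x\|\le2\ell,\qquad 2\ell\,\theta'\|x\|>1 .
\]
The first two inequalities give $|\theta-\theta'|\,\|x\|\le3\ell$. Since $x\in A$, it follows that $(\theta_0-\theta')\|x\|\le6\ell$. The third inequality then yields
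\[
 \theta_0\le\theta'+\frac{6\ell}{\|x\|}\le13\ell^2\theta'\le\frac{\theta'}{\theta_0}
 \qquad\text{and}\qquad
 \|y\|\le\theta'\|x\|+2\ell\le5\ell^2\theta'\|x\|\le\frac{\|x\|}2 .
\]
Therefore $\theta'\ge\theta_0^2$ and $(\theta_0-\theta')\|y\|\le3\ell$, which means that $y\in A$. This contradiction shows that $P_{\Delta t}(x,A^c)\le9/T$.
\end{proof}

\subsection{The Square-Root Bound}

We now combine the two propositions. For $\gamma\ge1$, let
\[
 \Lambda(\gamma)=4+\ln(d+\ln\gamma).
\]

\begin{theorem}\label{thm:upper}
Let $\mu$ be a positive probability density on $\R^d$ with finite second moments. For every $\Delta t>0$ and every real number $\gamma$ with $1\le\gamma\le C_\mu$,
\[
 \Gap(P_{\Delta t})\le9\sqrt{\Lambda(\gamma)/\gamma}.
\]
In particular, \eqref{eq:main} holds if $C_\mu<\infty$, and the gap is zero if $C_\mu=\infty$.
\end{theorem}

\begin{proof}
Let $T=2\sqrt{\gamma/\Lambda(\gamma)}$, so that $T\le\sqrt\gamma$ and the claim reads $\Gap(P_{\Delta t})\le18/T$. This is trivial if $T<4$. Otherwise, $T<\gamma\le\Omega$ by \eqref{eq:BZ}, and $2\ln T\le\ln\gamma$. If $\Delta t\ge T\Lambda(\gamma)$, the claim follows from Proposition~\ref{prop:large}. If $\Delta t<T\Lambda(\gamma)$, Proposition~\ref{prop:small} gives $\Gap(P_{\Delta t})\le4T\Lambda(\gamma)/\gamma=16/T$.
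\end{proof}

\begin{remark}[Other Gaussian references]
The matching of moments between $\nu$ and $\mu$ is needed only for the inequality $C_\mu\ge1$ in \eqref{eq:BZ}. Propositions~\ref{prop:small} and~\ref{prop:large} and the bound of Theorem~\ref{thm:upper} for $1\le\gamma\le C_\mu$ thus hold for any fixed non-degenerate Gaussian $\nu$, with $C_\mu$ and $\Omega$ defined from that $\nu$. This covers a Gaussian prior, or moments estimated in a pilot run.
\end{remark}

\begin{remark}[Choice of the stepsize]
Proposition 3 of \cite{BZ} keeps the determinant factor in the acceptance ratio within $[\beta^{-1},\beta]$ by taking $\Delta t\ge\frac\Omega2\ln(1+\frac{d}{2\ln\beta})$. For $1<\beta\le e$, this implies $\Delta t\ge\Omega/5$. Proposition~\ref{prop:large} with $T=\Omega/(6\Lambda(\Omega))$ then gives $\Gap(P_{\Delta t})\le108\,\Lambda(\Omega)/\Omega$, the case $T<4$ being trivial. With such a stepsize, GRiLS gains at most a factor $108\,\Lambda(\Omega)$ over IS.
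\end{remark}

\section{Comparison with the Independence Sampler}\label{sec:IS}

\subsection{At Most a Quadratic Speed-Up}

To express Theorem~\ref{thm:upper} in terms of the gap $1/\Omega$ of IS, we need a lower bound on $C_\mu$. An elementary test function is enough.

\begin{lemma}\label{lem:cube}
If $r\ge\omega$ on a cube $Q$ of side $2h$, then
\[
 C_\mu\ge\omega\Big(\frac{\pi\sqrt d}{h}+\frac12\max_{x\in Q}\|x\|\Big)^{-2}.
\]
\end{lemma}

\begin{proof}
The second Dirichlet eigenvalue of $Q$ is $\frac{(d+3)\pi^2}{4h^2}\le\frac{d\pi^2}{h^2}$. In the span of the first two eigenfunctions, extended by zero, choose $g$ with $\int g^2\dd x=1$ and $\int g\sqrt\nu\dd x=0$. Then $\int\|\nabla g\|^2\dd x\le d\pi^2/h^2$. The function $f=g/\sqrt\nu$ is Lipschitz with compact support, so \eqref{eq:PI} applies to it by mollification. Since $\int_Qf\dd\nu=0$,
\[
 \Var_\mu(f)\ge\omega\min_{a\in\R}\int_Q(f-a)^2\dd\nu=\omega .
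\]
Moreover $\int\|\nabla f\|^2\dd\nu=\int\|\nabla g+\frac12xg\|^2\dd x$, and the triangle inequality concludes the proof.
\end{proof}

\begin{proposition}\label{prop:IS}
Let $\mu=e^{-V}$, where $V$ is of class $C^2$ and $\Hess V\preceq LI_d$ for some $L\ge1$. Assume that $\mu/\nu$ attains its maximum $\Omega$ at a point $x_\star$, and let $D=d\sqrt L+\|x_\star\|$. Then
\begin{equation}\label{eq:IS}
 C_\mu\ge\frac{\Omega}{27D^2}
 \qquad\text{and}\qquad
 \sup_{\Delta t>0}\Gap(P_{\Delta t})\le47\,D\sqrt{\frac{\Lambda(\Omega)}{\Omega}} .
\end{equation}
\end{proposition}

\begin{proof}
We have $\nabla\ln r(x_\star)=0$ and $\Hess\ln r\succeq-LI_d$. On the cube centered at $x_\star$ with $h=1/\sqrt{Ld}$, we have $\|x-x_\star\|^2\le1/L$, and hence $r\ge e^{-1/2}\Omega$. Since $\pi d\sqrt L+\frac12(\|x_\star\|+1)\le4D$ and $16\sqrt e\le27$, Lemma~\ref{lem:cube} gives the first inequality. The second follows from \eqref{eq:main}, using $\Lambda(C_\mu)\le\Lambda(\Omega)$ and $9\sqrt{27}\le47$.
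\end{proof}

\subsection{Targets Attaining the Bounds}

We now show that, in fixed dimension, neither \eqref{eq:main} nor \eqref{eq:IS} can be improved by more than a constant factor. We write $X\asymp Y$ if $X/Y$ lies between two positive constants depending only on $d$.

\begin{theorem}\label{thm:example}
Fix $d\ge1$. For every sufficiently large real number $n$, there exist a positive $C^\infty$ density $\mu=e^{-V}$ on $\R^d$, with mean $0$ and covariance $I_d$, and a stepsize $\Delta t$, such that
\[
 \Gap(P_{\Delta t})\asymp\frac1T,\qquad C_\mu\asymp T^2\ln n,\qquad \Omega\asymp T^2\,n\ln n,
 \qquad\text{where }T=n^{-d}e^n .
\]
This density satisfies the assumptions of Proposition~\ref{prop:IS} with $D\asymp\sqrt n$. In particular,
\[
 \Gap(P_{\Delta t})\asymp\sqrt{\frac{\ln\ln C_\mu}{C_\mu}}\asymp D\sqrt{\frac{\ln\ln\Omega}{\Omega}} .
\]
\end{theorem}

The proof is given in Appendix~\ref{app}. As $n$ is a continuous parameter, Theorems~\ref{thm:upper} and~\ref{thm:example} together give, for all large $\gamma$,
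\[
 \sup\big\{\Gap(P_{\Delta t}):\ \Delta t>0,\ \mu\text{ such that }C_\mu\ge\gamma\big\}\asymp\sqrt{\frac{\ln\ln\gamma}{\gamma}} .
\]
Theorem~\ref{thm:example} also shows that the superiority of IS seen in the experiments of \cite[Section 5]{BZ} is not a general fact, even for $d=1$.

Let us describe the construction informally. The target consists of a nearly Gaussian central mode and a light shell of radius about $\sqrt{2n}$. The ratio $r$ is close to $T$ on the shell and keeps growing beyond it, until it saturates at $\Omega$. The stepsize has order $T\ln n$. Where $r\le T$, the chain jumps to the center with probability at least of order $1/T$, as IS does. Where $r$ is much larger, it follows the diffusion, which brings it back to the shell within about $C_\mu/\Delta t\asymp T$ iterations.

The delicate point is to connect these two regimes. At radius $\sqrt{2n}$, the density of a short move is roughly $\exp(-n\frac{1-\theta}{1+\theta})$. This exceeds $1/T$ as long as $\theta\ge n^{-1/2}$, that is, $s\le\frac12\ln n$. Short moves therefore remain available until the local step $s$ has order $\ln n\asymp\ln\ln C_\mu$, which is the source of the iterated logarithm.

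\section{Higher-Dimensional Targets}\label{sec:high}

\subsection{Product Targets}

Optimal scaling results such as \cite{RR} consider a product target and a chain started at stationarity. They find a stepsize for which the chain has a non-trivial limit after time is accelerated by a power of $d$. Part (b) below shows that GRiLS has no such stepsize.

\begin{proposition}\label{prop:product}
Let $\mu_1$ be a positive continuous density on $\R$ with mean $0$ and variance $1$, different from the standard Gaussian density $\nu_1$. Let $\Omega_1=\sup\mu_1/\nu_1\in(1,\infty]$ and $\mu=\mu_1^{\otimes d}$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
 \limsup_{d\to\infty}\frac1d\ln\Big(\sup_{\Delta t>0}\Gap(P_{\Delta t})\Big)\le-\frac12\ln\Omega_1<0 .
\]
\item Assume moreover that $\mu_1$ is of class $C^1$ and that $|(\ln\mu_1)'(x)|/(1+|x|)$ is bounded. Let $\Delta t_d>0$ be arbitrary stepsizes, and let $k_d\ge1$ be integers with $\ln k_d=o(\sqrt d)$. Then the GRiLS chain $(x_k)_{k\ge0}$ started from $x_0\sim\mu$ satisfies
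\[
 \Prob\Big(\max_{k\le k_d}\|x_k-x_0\|\le\frac1d\Big)\underset{d\to\infty}{\longrightarrow}1 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Here $c$ and $K$ denote positive constants that do not depend on $d$.

(a) Let $1<\omega<\Omega_1$, and choose a compact interval on which $\mu_1/\nu_1\ge\omega$. Lemma~\ref{lem:cube}, applied to the $d$-th power of this interval, gives $C_\mu\ge c\,\omega^d/d$. For large $d$, Theorem~\ref{thm:upper} with $\gamma=c\,\omega^d/d$ bounds the gap by $K\sqrt{d\ln d}\;\omega^{-d/2}$. It remains to let $\omega\to\Omega_1$.

(b) Let $N=dk_d$. The variable $\ln r(x_0)$ is a sum of $d$ independent copies of a non-constant integrable variable, whose mean is the Kullback--Leibler divergence $\mathrm{KL}(\mu_1\|\nu_1)>0$. By the Kolmogorov--Rogozin inequality \cite[Chapter III]{Petrov}, such a sum falls in any given interval of length one with probability at most $K/\sqrt d$. We also have $\ln N=o(\sqrt d)$. Together with the law of large numbers, this shows that, with probability tending to one,
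\[
 \|x_0\|\le2\sqrt d,\qquad r(x_0)\ge e^{cd},\qquad s(x_0)\notin[N^{-6},N].
\]
We condition on such a point $x_0$ and take $d$ large.

Suppose first that $s(x_0)>N$, so that $\theta(x_0)\le e^{-d}$. Let $\ell=2\sqrt d$. The proposals with $\|y-\theta(x_0)x_0\|>\ell$ have probability at most $e^{-d/2}$. For the others, Lemma~\ref{lem:gauss} gives $q_\theta(y|x_0)\le3.2\,\nu(y)$ for every $\theta\le\theta(x_0)$. We use the first term in \eqref{eq:p} if $r(y)>r(x_0)$, and the second term otherwise. In both cases $p(y|x_0)\le3.2\,\mu(y)/r(x_0)$. The probability of accepting a move within $k_d$ steps is thus at most $k_d(e^{-d/2}+3.2\,e^{-cd})$, which tends to zero.

Suppose now that $s(x_0)<N^{-6}$. On the closed ball of radius $1/d$ around $x_0$ we have $\|\nabla\ln r\|\le K\sqrt d$, and hence $s\le2N^{-6}$. From a point $x$ of this ball, the expected length of a step is at most
$s(x)\|x\|+\sqrt{2s(x)d}\le K\sqrt d\,N^{-3}$.
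We apply Markov's inequality to the length of the path, stopped when it exits the ball. The probability of an exit within $k_d$ steps is at most $Kk_d\,d^{3/2}N^{-3}$, which tends to zero.
\end{proof}

For comparison, suppose that $(-\ln\mu_1)''$ lies between two positive constants. Then random walk Metropolis, which is also gradient-free, has a gap of order $1/d$ on $\mu_1^{\otimes d}$ when suitably tuned \cite{ALPW}.

\subsection{Targets with No Spectral Gap}

Our upper bounds have no general converse in terms of $C_\mu$ or $\Omega$. A single independent Gaussian coordinate changes neither constant, but it can destroy the gap. The proof uses the classical observation that the acceptance probability must be bounded away from zero \cite{RT}.

\begin{proposition}\label{prop:zero}
Let $d\ge2$ and $\mu(x',a)=\mu'(x')\nu_1(a)$, where $\mu'$ is a positive density on $\R^{d-1}$ with mean $0$ and identity covariance. Assume that every level set of $r$ has zero Lebesgue measure. Then $\Gap(P_{\Delta t})=0$ for every $\Delta t\in(0,\infty)$.
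\end{proposition}

\begin{proof}
The functions $r$ and $\theta$ depend only on $x'$. Write $\theta=\theta(x')$. The proposal from $(x',a)$ is $(y',\theta a+\sqrt{1-\theta^2}\,z)$, where $z\sim\nu_1$ and the law of $(y',z)$ does not depend on $a$. Almost surely, $\theta'=\theta(y')$ differs from $\theta$. By \eqref{eq:p}, the acceptance ratio is a factor independent of $a$ multiplied by
\[
 \exp\Big(-\frac{\big((\theta-\theta')a+\sqrt{1-\theta^2}\,z\big)^2}{2(1-\theta'^2)}\Big),
\]
which tends to $0$ as $a\to\infty$. Let $\bar\alpha(a)$ be the acceptance probability from $(x',a)$, averaged over $x'\sim\mu'$ and over the proposal. By dominated convergence, $\bar\alpha(a)\to0$. Applying \eqref{eq:cond} to $S=\{a>a_0\}$ with $a_0>0$ gives $\Gap(P_{\Delta t})\le2\sup_{a>a_0}\bar\alpha(a)$, and we let $a_0\to\infty$.
\end{proof}

\begin{remark}
After an affine change of variables, Proposition~\ref{prop:zero} applies to the ten-dimensional benchmark of \cite[Section 6.2]{BZ}, which is the product of a planar Gaussian mixture and eight standard Gaussian factors. Indeed, $r$ is then analytic and non-constant. The three means are not collinear, so $C_\mu\le\Omega<\infty$ by \cite[Proposition 4]{BZ} applied to the planar factor. With the exact moments, the expansion $\Gap(P_{\Delta t})=\Delta t/C_\mu+\mathcal O(\Delta t^{3/2})$ is thus false for this target. The obstruction lies far in the tails. It does not contradict the experiments of \cite{BZ}, which use an ensemble and measure errors in the first two moments.
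\end{remark}

\section{Discussions and Conclusions}\label{sec:conclusion}

We have shown that tuning the stepsize of GRiLS can reduce its relaxation time to the order $\sqrt{C_\mu/\ln\ln C_\mu}$ in fixed dimension, and never further. The barrier comes from tying the local step to $\nu/\mu$ with a single constant $\Delta t$. If $\Delta t$ is small, the chain is no faster than the diffusion. If $\Delta t$ is large, the chain behaves like an independence sampler up to a level of $\mu/\nu$ that is nearly $\Delta t$, and it rarely crosses that level.

Our results concern the Metropolis-adjusted algorithm with a fixed stepsize and a fixed Gaussian reference. They do not cover the unadjusted algorithm, the block-ensemble version of \cite{BZ}, or a stepsize drawn afresh at each iteration. Two questions remain within our setting. We do not know whether the factor $\frac12$ in Proposition~\ref{prop:product}(a) is optimal for product targets. Nor do we know whether the dependence on $d$ in \eqref{eq:main} is needed when $d$ is much larger than $\ln C_\mu$.

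\appendix

\section{Proof for Theorem \ref{thm:example}}\label{app}

Throughout this appendix, $c$ and $K$ denote positive constants that depend only on $d$ and may change from line to line, and $n$ is large enough in terms of $d$. We write $u=u(x)=\|x\|^2/2$ and set
\[
 T=n^{-d}e^n,\qquad\lambda=\tfrac16\ln n,\qquad\Delta t=\lambda T,\qquad H=n\lambda T^2,\qquad n_\star=n+2\ln(H/T).
\]
Note that $n_\star=3n+\mathcal O(\ln n)$.

\subsection{Construction of the Target}

Let $g:\R\to\R$ be a smooth function with $-2\le g''\le0$ such that
\[
 g'=2\ \text{ on }(-\infty,n-3],\qquad
 g(u)=\ln T+\frac{u-n}2\ \text{ on }[n-2,n_\star],\qquad
 g'=0\ \text{ on }[n_\star+1,\infty).
\]
Then $g$ is non-decreasing, $g(n_\star)=\ln H$, and $g(u)-u\le\ln T-n+6-|u-n|/2$ for all $u$. Under $\nu$, the variable $u$ has density proportional to $u^{d/2-1}e^{-u}$. Hence
\[
 \eta_0=\int e^{g(u)}\dd\nu\qquad\text{and}\qquad\eta_2=\frac1d\int\|x\|^2e^{g(u)}\dd\nu
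\]
are both at most $KTe^{-n}n^{d/2}=Kn^{-d/2}$.

Fix a smooth function $\chi:\R\to[0,1]$, independent of $n$, with $\chi(0)=1$ and $\chi=0$ on $[\frac12,\infty)$. Let $\chi_0=\int\chi(u)\dd\nu$ and $\chi_2=\frac1d\int\|x\|^2\chi(u)\dd\nu$, so that $\chi_2<\chi_0$. The linear system
\[
 a+b\chi_0+\eta_0=1,\qquad a+b\chi_2+\eta_2=1
\]
has a unique solution, and $(a,b)\to(1,0)$ as $n\to\infty$. We define
\[
 \mu=r\,\nu,\qquad r=a+b\chi(u)+e^{g(u)} .
\]
This is a smooth, positive, radial probability density with $\int\|x\|^2\dd\mu=d$. It therefore has mean $0$ and covariance $I_d$. We write $\ln r=\psi(u)$ and record three properties.
\begin{enumerate}[label=(P\arabic*)]
\item On $\{u<n\}$ we have $r\le T+2$, and on the unit ball we have $\frac12\le r\le2$.
\item On $\{u\ge n-2\}$ we have $r\ge e^{g(u)}\ge T/e$ and $0\le\psi'\le\frac12$.
\item On $F=\{u\ge4n\}$, the ratio $r$ is constant and equal to its maximum $\Omega\in[H,2H]$.
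\end{enumerate}
The derivatives $\psi'$ and $\psi''$ are bounded by $K$ and vanish for $u\ge4n$. Thus $\Hess V=(1-\psi')I_d-\psi''xx^\top$ has norm at most $Kn$. Taking $x_\star$ with $u(x_\star)=4n$, Proposition~\ref{prop:IS} applies with $D\asymp\sqrt n$ and gives $C_\mu\ge c\lambda T^2$. Proposition~\ref{prop:small} then gives $\Gap(P_{\Delta t})\le K/T$.

It remains to prove that
\begin{equation}\label{eq:goal}
 \Gap(P_{\Delta t})\ge c/T .
\end{equation}
Indeed, Proposition~\ref{prop:small} then yields $C_\mu\le K\lambda T^2$, and all the claims of the theorem follow.

Let $f\in L^2_\mu$. After subtracting a constant, we may assume that its Lebesgue integral over the unit ball is zero. We bound $\int f^2\dd\mu$ separately on
\[
 S_0=\{u<n\},\qquad S_1=\{n\le u\le6n\},\qquad S_2=\{u>6n\}.
\]

\subsection{The Inner Region}

Let $x\in S_0$ and $\|y\|\le1$. By (P1), we have $\theta(x)\le\frac14$, $\theta(y)\le e^{-\Delta t/2}\le\frac1n$ and $r(y)/r(x)\ge\frac1{4T}$. For every $\theta\le\frac14$,
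\[
 q_\theta(y|x)\ge c\,e^{-\|y-\theta x\|^2}\ge c\,e^{-4\theta^2n}.
\]
Hence \eqref{eq:p} gives $p(y|x)\ge c\min\{e^{-n/4},1/T\}=c/T$. By Jensen's inequality, $f(x)^2\le K\int_{\|y\|\le1}(f(x)-f(y))^2\dd y$. Therefore
\begin{equation}\label{eq:S0}
 \int_{S_0}f^2\dd\mu\le KT\,\Dir(f,f).
\end{equation}

\subsection{The Intermediate Region}

Let $S_1'=\{n-1\le u\le6n\}$, and define a weight $w$ and a length $\tau$ by
\[
 w(x)=\Big(1+\frac1{n\,s(x)}\Big)^{1/2}=\Big(1+\frac{r(x)}{n\lambda T}\Big)^{1/2},
 \qquad
 \tau(x)=\frac1{4\sqrt n\,w(x)} .
\]
We have $1\le w^2\le3T$ everywhere, and $w\le2$ on $S_0$.

\paragraph{Short moves.} We claim that
\begin{equation}\label{eq:local}
 p(y|x)\ge\frac cT\,\frac{w(x)^2}{\tau(x)^d}
 \qquad\text{for }x\in S_1'\text{ and }\|y-x\|\le\tau(x).
\end{equation}
For such points, $|u(y)-u(x)|\le\frac{\sqrt{12}}4+\frac1{32n}\le1$. By (P2), we deduce that $\frac12\le r(y)/r(x)\le2$. In view of \eqref{eq:p}, it suffices to prove the lower bound \eqref{eq:local} for $q_\theta(y|x)$, where $\theta=e^{-s}$ and $s$ is either $s(x)$ or $s(y)$. In both cases $\frac12s(x)\le s\le2s(x)$ and, by (P2), $s\le e\lambda\le\frac12\ln n$.

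Let $\sigma^2=1-\theta^2$. Then $\sigma^2\asymp\min\{1,s\}$ and $\tau(x)^2\asymp\min\{\frac1n,s\}$, so that
\[
 \frac{\|y-\theta x\|^2}{2\sigma^2}
 =\frac{\|y-x\|^2}{2\sigma^2}+\frac{x^\top(y-x)}{1+\theta}+\frac{1-\theta}{1+\theta}\,u(x)
 \le K+(1-\theta)u(x).
\]
Thus $q_\theta(y|x)\ge c\,\sigma^{-d}e^{-(1-\theta)u(x)}$. We distinguish two cases.
\begin{itemize}
\item If $s(x)\le1/n$, then $(1-\theta)u(x)\le12$ and $\sigma\le K\tau(x)$. Hence $q_\theta(y|x)\ge c\,\tau(x)^{-d}$, which is enough because $w^2\le3T$.
\item If $s(x)>1/n$, then $e^{g(u(x))}\le r(x)<n\lambda T<H$. This forces $u(x)<n_\star$, and then $u(x)\le n+2\ln(n\lambda)\le n+3\ln n$. Since $\theta\ge n^{-1/2}$ and $\sigma\le1$, we obtain
\[
 q_\theta(y|x)\ge c\,n^{-3}e^{\sqrt n-n}=\frac cT\,n^{-3-d}e^{\sqrt n}.
\]
This is enough because, in this case, $w(x)^2\tau(x)^{-d}\le Kn^{d/2}$.
\end{itemize}
This proves \eqref{eq:local}. As a consequence,
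\begin{equation}\label{eq:J}
 \int_{S_1'}w^2J\dd\mu\le KT\,\Dir(f,f),
 \quad\text{where }
 J(x)=\frac1{\tau(x)^d}\int_{\|y-x\|\le\tau(x)}\big(f(x)-f(y)\big)^2\dd y .
\end{equation}

\paragraph{An inward flow.} Let $(\Phi_t)$ be the flow of the smooth vector field $v(x)=-x/(100\,n\,w(x))$, and let $\Phi=\Phi_1$. Starting from $x\in S_1$, the value of $u$ decreases at a rate at most $0.12$. The trajectory therefore stays in $S_1'$ for $t\in[0,1]$. By (P2), the derivative of $\ln w$ with respect to $u$ lies in $[0,\frac14]$ on $S_1'$. For $x\in S_1$ and $t\in[0,1]$, it follows that
\begin{equation}\label{eq:flow}
 \frac{w(x)}{1.1}\le w(\Phi_t(x))\le w(x)
 \qquad\text{and}\qquad
 \|\Phi(x)-x\|\le\frac{1.1\sqrt{12n}}{100\,n\,w(x)}\le\frac{\tau(x)}2 .
\end{equation}
Again by (P2), we have on $S_1'$
\[
 \divg(w\mu v)=-\frac{\divg(\mu x)}{100\,n}=\frac{2u(1-\psi'(u))-d}{100\,n}\,\mu\ge\frac\mu{200}.
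\]
For $x\in S_1$, Liouville's formula and \eqref{eq:flow} give
\[
 \frac{\mathrm d}{\mathrm dt}\ln\Big((w\mu)(\Phi_t(x))\det\nabla\Phi_t(x)\Big)
 =\frac{\divg(w\mu v)}{w\mu}(\Phi_t(x))\ge\frac1{200\,w(x)} .
\]
With $\delta=1/600$, we deduce that $(w\mu)(\Phi(x))\det\nabla\Phi(x)\ge(w(x)+3\delta)\mu(x)$. Since $\Phi$ is injective and maps $S_1$ into $S_1'$, a change of variables yields
\begin{equation}\label{eq:change}
 \int_{S_1}(\varphi\circ\Phi)\,(w+3\delta)\dd\mu\le\int_{S_1'}\varphi\,w\dd\mu
 \qquad\text{for every measurable }\varphi\ge0 .
\end{equation}

\paragraph{The bound on $S_1$.} For $0<\varepsilon\le1$ and real numbers $X,Y$, Young's inequality gives
$(1+\varepsilon)X^2\le(1+3\varepsilon)Y^2+\frac4\varepsilon(X-Y)^2$.
Taking $\varepsilon=\delta/w$ and multiplying by $w$, we get
\[
 (w+\delta)f^2\le(w+3\delta)(f\circ\Phi)^2+\frac{4w^2}\delta(f-f\circ\Phi)^2 .
\]
We integrate over $S_1$, apply \eqref{eq:change} with $\varphi=f^2$, and cancel the finite term $\int_{S_1}wf^2\dd\mu$. Since $S_1'\setminus S_1\subset S_0$, this leaves
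\begin{equation}\label{eq:hardy}
 \delta\int_{S_1}f^2\dd\mu\le2\int_{S_0}f^2\dd\mu+\frac4\delta\int_{S_1}w^2(f-f\circ\Phi)^2\dd\mu .
\end{equation}
By \eqref{eq:flow}, we have $\tau(x)\le\tau(\Phi(x))\le1.1\,\tau(x)$, and the ball of radius $\tau(x)/2$ around $x$ is contained in the ball of radius $\tau(\Phi(x))$ around $\Phi(x)$. Averaging the inequality
\[
 \big(f(x)-f(\Phi(x))\big)^2\le2\big(f(x)-f(y)\big)^2+2\big(f(\Phi(x))-f(y)\big)^2
\]
over $y$ in the smaller ball gives $(f-f\circ\Phi)^2\le K(J+J\circ\Phi)$ on $S_1$. Moreover, \eqref{eq:flow} and \eqref{eq:change} with $\varphi=wJ$ show that $\int_{S_1}w^2(J\circ\Phi)\dd\mu\le1.1\int_{S_1'}w^2J\dd\mu$. Inserting these bounds, \eqref{eq:S0} and \eqref{eq:J} into \eqref{eq:hardy}, we obtain
\begin{equation}\label{eq:S1}
 \int_{S_1}f^2\dd\mu\le KT\,\Dir(f,f).
\end{equation}

\subsection{The Outer Region}

Here we use the Lyapunov function method for Poincar\'e inequalities \cite{BBCG,TM}. By (P3), $\theta$ is constant on $F$, and both $1-\theta$ and $\sigma^2=1-\theta^2$ have order $1/(nT)$. For $x,y\in F$ we have $p(y|x)=q_\theta(y|x)$. For $x\in F$, a Gaussian integration and the inequality $\theta^2\le(1-\sigma^2/2)^2$ give
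\begin{align}
 e^{-u(x)/2}\int_{\R^d}e^{u(y)/2}q_\theta(y|x)\dd y
 &=\Big(1-\frac{\sigma^2}2\Big)^{-d/2}\exp\Big(\Big(\frac{\theta^2}{1-\sigma^2/2}-1\Big)\frac{u(x)}2\Big)\nonumber\\
 &\le\exp\Big(\frac{d\sigma^2}2-\frac{\sigma^2u(x)}4\Big)\le e^{-n\sigma^2/2}\le1-\frac cT .\label{eq:drift}
\end{align}
Let $h=e^{u/2}+e^{3n+1}$. The inequality between arithmetic and geometric means gives
\[
 \big(f(x)-f(y)\big)^2\ge f(x)^2\Big(1-\frac{h(y)}{h(x)}\Big)+f(y)^2\Big(1-\frac{h(x)}{h(y)}\Big).
\]
We integrate this over $F\times F$ against the symmetric density $\frac12\mu(x)p(y|x)$. All terms are integrable by \eqref{eq:drift}. Writing $\epsilon(x)=\int_{F^c}q_\theta(y|x)\dd y$ and using \eqref{eq:drift} again, we find
\begin{align*}
 \Dir(f,f)&\ge\int_F\frac{f(x)^2}{h(x)}\int_F\big(e^{u(x)/2}-e^{u(y)/2}\big)q_\theta(y|x)\dd y\dd\mu(x)\\
 &\ge\int_Ff^2\,\frac{e^{u/2}}h\Big(\frac cT-\epsilon\Big)\dd\mu .
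\end{align*}
We check that $\epsilon\,e^{u/2}/h\le e^{-n}$ on $F$. If $u(x)\le4n+2$, then already $e^{u/2}/h\le e^{-n}$. If $u(x)>4n+2$, then $\theta\|x\|-\sqrt{8n}\ge c/\sqrt n$, so that
\[
 \epsilon(x)\le\Prob\big(\sigma\|Z\|\ge c/\sqrt n\big)\le\Prob\big(\|Z\|\ge c\sqrt T\big)\le e^{-n}.
\]
On $S_2$ we have $e^{u/2}/h\ge\frac1{1+e}$. Since $Te^{-n}=n^{-d}$, we conclude that
\begin{equation}\label{eq:S2}
 \int_{S_2}f^2\dd\mu\le KT\,\Dir(f,f)+Kn^{-d}\int f^2\dd\mu .
\end{equation}

Finally, we add \eqref{eq:S0}, \eqref{eq:S1} and \eqref{eq:S2}. For large $n$ the last term of \eqref{eq:S2} is absorbed in the left-hand side, and
\[
 \Var_\mu(f)\le\int f^2\dd\mu\le KT\,\Dir(f,f).
\]
This is \eqref{eq:goal}, and the proof of Theorem~\ref{thm:example} is complete. \qed

\end{document}
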